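# Minimax Derivative Search with Time Delay and Lost Results

Claude

*Autonomous unpublished manuscript*

The maximum of a unimodal function is to be located by $N$ blocks of derivative evaluations, when results are delayed by $\tau$ periods and up to $c$ of them are lost. For $c=0$, Beamer and Wilde found the length $L_N$ of the longest interval that can be reduced to unit length. It is shown here that, for any block sizes and delay, $c$ losses divide this length by at most $2^c$, and that for large blocks this factor cannot be improved in general. For one experiment per block and $N$ sufficiently large in terms of $\tau$ and $c$, the logarithm of the factor has order $\sqrt c+c/\ln(\tau+2)$, to within a multiple of $(\ln\ln(\tau+16))^2$.

## 1. INTRODUCTION

An experiment whose result is slow to arrive may also fail to return any result. The failure is discovered only when the result falls due, and by then other experiments have been placed in reliance on it.

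If nothing is lost, Beamer and Wilde [3] give the minimax derivative search for any block sizes and delay. The case of single experiments was later treated as delayed binary search in [2], and parallel questions with delay are studied in [4]. Capacities for noisy, delayed answers to unrestricted questions are found in [1]. The closest earlier work is that of Cicalese and Vaccaro [5]. They pose the problem of single comparisons with delay and $c$ lost answers, and solve it exactly for $c=1$. We know of no corresponding result for $c\ge2$.

This paper allows any number of losses. Theorem 1 covers all block sizes and contains the minimax value of [3] as the case $c=0$. Theorem 2, the main result, concerns long searches in the setting of [5]. It determines the logarithmic cost of $c$ losses, for every $c$ and $\tau$, to within a doubly logarithmic factor squared. For long delays and many losses this cost is far below one halving per loss.

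## 2. DEFINITIONS

Let $f$ be unimodal with maximum at $x^*\in(0,d]$. An *experiment* at $p$ tells, through the sign of $f'(p)$, whether $x^*\le p$. Magnitudes are of no help in the worst case, since they may all equal 1.

Block $t$, for $t=1,\dots,N$, contains $k_t\ge0$ experiments and is placed at time $t$. Its results are *due* at time $t+\tau+1$ and may be used for the block placed then. When due, a result is either received or reported *lost*. An adversary chooses at most $c$ results to be lost.

The *interval of uncertainty* $U$ consists of the points consistent with the results received. Let $A_c$ be the supremum of the lengths $d$ for which some strategy always ends with $|U|\le1$. As in [3], put

$$L_n=1\quad(n\le0),\qquad L_n=k_{N-n+1}L_{n-1-\tau}+L_{n-1}\quad(n>0).$$

The letter $C$ and the $O$ notation denote absolute constants unless otherwise indicated.

## 3. VARIABLE BLOCK SEARCH

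**THEOREM 1.** *For all block sizes, $\tau$ and $c$,*

$$2^{-c}L_N\le A_c\le L_N.$$

*If all blocks have size $k$ and $N=(R-1)(\tau+1)+1$, with fixed $R\ge\max(c,1)$, then $A_c/L_N\to2^{-c}$ as $k\to\infty$.*

The upper bounds in this paper come from the following lemma, which adapts the equivalent simultaneous search of [3].

**LEMMA 1.** *Divide $1,\dots,N$ into runs $P$ of at most $\tau+1$ consecutive periods. Choose integers $e_P\ge0$ with sum at most $c$. Let $F_t=1$ for $t\le0$, and*

$$F_t=F_{\min P-1}+\frac1{e_P+1}\sum_{u\in P}k_uF_{u-\tau-1}\qquad(t\in P).$$

*Then $A_c\le F_N$.*

*Proof.* Fix a strategy. We refine a partition of $(0,d]$ once for each run. After the run containing $t$ there will be at most $F_t$ intervals, each carrying a list of reports valid for all its points.

Consider the next run $P$. For $u\in P$, block $u$ is determined by the lists already constructed and has at most $F_{u-\tau-1}$ versions. Hence the numbers of experiments of $P$ that fall inside the respective intervals add up to at most $\sum_{u\in P}k_uF_{u-\tau-1}$.

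In each interval, sort these experiments and cut at every $(e_P+1)$-st one. Each piece has at most $e_P$ of them in its interior. Report those lost and answer all the others. At the end the strategy cannot distinguish two points of one piece, so every piece has length at most 1. ∎

*Proof of Theorem 1.*

(a) *Optimality*

Take runs of one period. If all $e_P=0$, both $F_N$ and $L_N$ equal the sum of $\prod k_{u_i}$ over increasing sequences with gaps at least $\tau+1$, including the empty sequence. Thus $A_c\le L_N$.

In the case of constant blocks in the theorem, only one such sequence has $R$ terms. Put $e_P=1$ on $c$ of its terms. Then $L_N\sim k^R$ and $F_N\sim2^{-c}k^R$.

(b) *Feasibility*

Put $k_t=0$ for $t>N$, and give each experiment of block $t$ the *weight* $w_t=L_{N-t-\tau}$. The weights are nonincreasing, and

$$w_t=w_{t+1}+k_{t+\tau+1}w_{t+\tau+1}.\tag{3.1}$$

After block $t$ is placed, the outstanding experiments cut $U$ into *gaps*. We maintain a scale $s$ and allot the experiments of blocks $t+1,\dots,t+\tau$ to gaps so that:

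1. Two gaps sharing an experiment of block $u$ are separated by an outstanding experiment of a block numbered at most $u-\tau-1$.
2. A gap with allotted weight $S$ has length at most $s(w_t+S)$.

Initially $s=2^{-c}$ and the single gap receives everything. By (3.1), it may have length $2^{-c}L_N$. A received result only removes gaps.

To place block $t+1$, first allot all of block $t+\tau+1$ to every gap. By (3.1), this replaces $w_t$ by $w_{t+1}$ in condition 2. By condition 1, each experiment of block $t+1$ belongs to at most one gap. Use it to split off a new gap of length at most $sw_{t+1}$, with nothing allotted, so that the remainder satisfies condition 2. Unallotted experiments are ignored.

Now suppose the result at $p$ is lost, so that two gaps merge. We discard allotments by sorted pairing, a rounding device of the kind used in [7]. Form two matchings on the allotments.

* For each experiment allotted on both sides of $p$, match its nearest allotment on the left with its nearest on the right.
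* In each gap, sort the allotted weights as $a_1\ge a_2\ge\cdots$ and match $(a_1,a_2),(a_3,a_4),\dots$. In the merged gap, match $(a_2,a_3),(a_4,a_5),\dots$ instead.

A union of two matchings is bipartite. Keep a color class that contains $a_1$ of the merged gap. The first matching restores condition 1. The merged gap keeps at least half its allotted weight. Any other gap keeps at least $(S-a_1)/2\ge(S-w_t)/2$. Thus condition 2 holds with $2s$ in place of $s$.

After the last report there is one gap, of length at most $sw_N\le1$. ∎

## 4. ASYMPTOTIC RESULTS

From now on every block contains one experiment.

**THEOREM 2.** *There are absolute constants $a,C>0$ such that, for all $\tau\ge0$, $c\ge1$ and $N\ge N_0(\tau,c)$,*

$$a\left(\sqrt c+\frac{c}{\ln(\tau+2)}\right)\le\ln\frac{L_N}{A_c}\le C\left(\ell\sqrt c+\frac{\ell^2c}{\ln(\tau+2)}\right),$$

*where $\ell=\ln\ln(\tau+16)$.*

Let $\lambda>1$ solve $\lambda^{\tau+1}=\lambda^\tau+1$, and put $\Delta=\tau\ln\lambda$. Then

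$$\sum_{v\ge1}\lambda^{-v-\tau}=1.\tag{4.1}$$

Also $\Delta e^\Delta=\tau\ln\lambda/(\lambda-1)$ lies between $\tau\ln2$ and $\tau$. Hence $\Delta+2$ has the order of $\ln(\tau+2)$.

Write $f_n=L_n\lambda^{-n-\tau}$, and call $T\ge1$ *good* if $f_T\ge1/(2+2\Delta)$.

**LEMMA 2.** *For $n\ge-\tau$ we have $\lambda^n\le L_n\le\lambda^{n+\tau}$. The sequence $f_n$ has a limit at least $1/(1+\Delta)$. Any $\tau+1$ consecutive positive integers include a good one.*

*Proof.* The bounds follow by induction. For $n\ge1$, the identity $f_n=\lambda^{-1}f_{n-1}+\lambda^{-\tau-1}f_{n-\tau-1}$ is an aperiodic averaging recurrence, so $f_n$ converges. Induction also gives

$$f_n+\lambda^{-\tau-1}(f_{n-1}+\dots+f_{n-\tau})=1\qquad(n\ge0).$$

Since $\tau\lambda^{-\tau-1}=\tau(1-1/\lambda)\le\Delta$, the other assertions follow. ∎

*Proof of Theorem 2.*

(a) *Optimality*

Choose $h$ with $\lambda^{h-1}\le3/2<\lambda^h$, so that $h\le\tau+1$. In Lemma 1, *attack* at most $c$ fixed runs of length $h$ by giving them $e_P=1$. All other runs are single periods with $e_P=0$.

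Let $\bar u$ be the first period of the run containing $u$. Let $\theta_u=1/2$ on attacked runs and $\theta_u=1$ elsewhere. Expanding the recurrence expresses $F_N$ as the sum of $\prod\theta_{u_i}$ over sequences in $[1,N]$ with $u_{i+1}\ge\bar u_i+\tau+1$.

Take independent $v_i\ge1$ with $\Pr(v_i=v)=\lambda^{-v-\tau}$, and set $u_1=v_1$, $u_{i+1}=\bar u_i+\tau+v_{i+1}$. A prefix $u_1,\dots,u_q$ has probability $\lambda^{-u_q-\tau}\prod_{i<q}\lambda^{\bar u_i-u_i}$.

Split each sequence in the sum at its first term $u$ beyond the attacked runs; only finitely many sequences have no such term. There are $L_{N-u-\tau}$ continuations. The ratio $L_{N-u-\tau}/L_N$ is at most $\lambda^{-u}$ and tends to $\lambda^{-u-\tau}$. By dominated convergence,

$$\limsup_{N\to\infty}\frac{A_c}{L_N}\le\mathbb E\prod_i\theta_{u_i}\lambda^{u_i-\bar u_i}\le\mathbb E\,(3/4)^Z,\tag{4.2}$$

where $Z$ counts the $u_i$ in attacked runs. We use two arrangements.

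First add $c$ runs one at a time, each far beyond the last. The renewal theorem [6, Chapter XIII] states that an aperiodic renewal sequence visits a remote integer with probability tending to the reciprocal of its mean step. A run can be visited only once. Therefore the probability of visiting the new run, given the earlier visits, tends to

$$\frac h{\tau+\lambda^{\tau+1}}\ge\frac{\ln(3/2)}{\Delta+2}.$$

The right side of (4.2) can thus be made at most $(1-0.1/(\Delta+2))^c$.

Next let $R=\lfloor\sqrt{c/21}\rfloor$. Cut the time axis into stretches of length $h$, and attack those that come within $10Rh$ of some $(i-1)(\tau+1)+1$ with $i\le R$. There are at most $21R^2$ of them. We have $Z\ge R$ unless $\sum_{i\le R}(v_i-1)>10Rh$.

The variables $\xi_i=\lfloor(v_i-1)/h\rfloor$ satisfy $\Pr(\xi_i\ge m)\le(2/3)^m$, and hence $\mathbb E(5/4)^{\xi_i}\le2$. The exceptional event requires $\sum\xi_i\ge9R$, so its probability is at most $(2(4/5)^9)^R$. Thus (4.2) is at most $2(3/4)^R$. For small $c$, attacking only the first stretch gives $11/12$.

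These bounds together prove the left inequality of the theorem.

(b) *Feasibility*

For bounded $\tau$ the right inequality follows from Theorem 1. For large $\tau$, a strategy is specified in Section 5 and analyzed in Section 7.

## 5. THE SEARCH STRATEGY

A plan that wastes a fixed fraction of its interval at every stage falls behind $L_N$ by an unbounded factor. Protection must therefore cost nothing during long stretches without losses. The plan below achieves this by visiting the usual points in several staggered sweeps, from coarse to fine. After a loss it spends a limited number of stages repairing the sweeps.

We first describe an *ideal search*. It has delay $\tau$, may place any number of experiments in a period, and suffers at most $c_0$ losses.

**Parameters.** Choose absolute constants $\alpha$ small, then $B_0$ large, then $\tau_0$ large. Let $\tau\ge\tau_0$, let $T$ be good, and let $B$ be an integer with $B_0\le B\le\Delta/(100\ln\Delta)$. Put

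$$c_0=\lfloor\alpha B^2\rfloor,\qquad\sigma=4^B,\qquad g=3K,$$

where $K$ is the least multiple of $2^B$ for which $\varepsilon=\lambda^{-K}\le\Delta^{-6}$. Then

$$Bg\le\tau/4,\qquad g\ln\lambda=O(\ln\Delta),\qquad(c_0+2)2^B\le\sigma.\tag{5.1}$$

Since $\sigma=\tau^{o(1)}$ and $g\ge\tau/\Delta$, each fixed power of $\sigma$ occurring below is at most $g$.

**Nodes.** A *node* is an interval with an integer *clock* $y$. Its *age* at time $t$ is $t-y$. A *long* node has division points $z_0,z_1,\dots$, starting at its left end. A *short* node has points $z_0,\dots,z_K$, the last being its right end. Child $v\ge1$ is $(z_{v-1},z_v]$ and has clock $y+v+\tau$.

The root is the initial interval, is long, and has clock 0. Let $X_n$ be the node of depth $n$ containing $x^*$, and $y_n$ its clock.

Some nodes will have length zero. Their ends are still treated as distinct, and $U$ is understood in the order of the tree. A point is *settled* if it is not interior to $U$.

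Nodes *request* experiments. A request at a settled point is *void* and is dropped; every other request is placed. In particular, nodes that do not meet $U$ can be ignored. A lost experiment, unless itself a repetition, is at once requested $c_0$ more times.

**Requests.** Each node has *shares* $\mu_0,\dots,\mu_{B-1}$ in $\{1,2,4,\dots,2^{B-1},\infty\}$. Values at least $2^B$ are read as $\infty$, which divides no integer. All shares of the root are 1. *Zone* $j$ consists of the ages in $(jg,(j+1)g]$, except that the last zone of a long node never ends.

A long node of age $u$ in zone $j$ acts only if $\mu_j\mid u$. It then requests $z_{u-ig}$, where $i$ is least such that $\mu_i,\dots,\mu_j$ all divide $u$. Its *spacings* are

$$m_j=\max_{i\ge j}\mu_i.$$

A short node does the following in each zone $j$ with $\mu_j$ finite.

* At age $jg+\mu_j$ it requests both its ends, $c_0+1$ times each.
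* For each multiple $w$ of $\mu_j$ with $0<w<K$, it requests $z_w$ at age $jg+w$.
* For each multiple $w$ of $\lceil\mu_j/2\rceil$ with $0<w<K$, it requests $z_w$ at age $jg+K+2w$.

Its spacings are $m_0=\mu_0$ and

$$m_j=\min(\mu_j,\lceil\mu_{j-1}/2\rceil).\tag{5.2}$$

For finite $m_j$, *grid* $j$ consists of the $z_w$ with $m_j\mid w$. Each of its points with $w>0$ has a *designated request*, made by age $w+jg$. In a long node this is the request at age $w+ig$, where $i$ is least with $m_i\mid w$. Indeed, $\mu_i,\mu_{i+1},\dots$ divide that age, and $\mu_{i-1}$ does not. In a short node we use the first pass of zone $j$ if $m_j=\mu_j$, and otherwise the second pass of zone $j-1$, together with that zone's requests for the ends.

**Marks and groups.** A grid point is *marked* if it remains unsettled after its designated request falls due. The point $z_0$ of a long node is marked if it is unsettled at age $\tau$. The ends of a short node are never marked. A point of a long node has the same status in all grids containing it, and counts as one mark. Different grids of a short node use different experiments, and their marks are counted separately.

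The unmarked points of grid $j$ cut the children into *groups*. A group is *clean* if it has no mark, and *marked* otherwise. It is *open* if its left end is a marked $z_0$. By (5.1), a group has at most $\sigma$ members. The root is regarded as a clean group for every $j$.

If the parent has $m_j=\infty$, its children have $\mu_j=\infty$. Otherwise write $m=m_j$. A member of a group with $q$ marks receives the following share.

* If $q=0$, then $\mu_j=m$.
* If $q=1$, then $\mu_j=m$ for the $\lfloor m/4\rfloor$ children nearest the mark on each side, and $\mu_j=4m$ for the others.
* If $q\ge2$, then $\mu_j=2^{1+\lceil\log_2(q+1)\rceil}m$.

The *rate* of a group is the sum of $1/\mu_j$ over its members. Direct addition gives:

(5.3) *Every rate is at most 1. The rate is at most $1/2$ if the group is open, or if it is marked and $m=1$.*

When child $v$ has age $u\ge jg+m$, the marks of grid $j$ are known up to index $v+u-jg-1$. At age $jg+m$, the earliest at which it can act in zone $j$, it is therefore known whether its group is clean. At age $jg+\sigma$ the whole group is known. Between these ages, a member of a marked group makes every request that any share $\mu_j\ge m$ would call for.

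**Types.** Let $e_n$ be the number of marks of $X_n$. The nodes of depth $n$ are short if $e_i>0$ for some $i$ with $n-B-1\le i\le n-2$. Otherwise they are long. Lemma 4 will show that types are known in time and that at most $Q=2c_0B\le\Delta^3$ depths are short.

**Lengths.** Suppose a node has clock $T-n$ and that $p$ smaller depths are short. Its *capacity* is

$$\max\{0,\ L_n-(Q-p)\varepsilon\lambda^{n+\tau}\}.$$

The numbers $L_{n-v-\tau}$ for $1\le v\le\max(n,0)+1$ add up to $L_n$. Restricting to $v\le K$ removes nothing if $n<K$, and otherwise removes $L_{n-K}\le\varepsilon\lambda^{n+\tau}$. By (4.1), the capacities of these children therefore add up to at least that of their parent, for either type.

Lay out the children from the left, at full capacity, until the parent is exhausted. Since $T$ is good, the root may have any length up to $L_T/2$.

## 6. EXAMPLE

For illustration take three zones. A long node with shares $(1,1,1)$ requests $z_1,z_2,\dots$ in consecutive periods, as in [3].

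With shares $(4,2,1)$ it requests $z_4,z_8,\dots$ at ages $4,8,\dots$. It requests $z_2,z_6,\dots$ at ages $g+2,g+6,\dots$, and the odd points at ages $2g+1,2g+3,\dots$.

If nothing is lost, its children inherit these shares. In zone 0 four children remain possible, and each acts in every fourth period. Their clocks are consecutive, so they never collide. In zone 1 two children alternate, and in zone 2 one acts alone. Thus the three sweeps pass from one depth to the next without any further loss of time.

## 7. ARRANGEMENT OF EXPERIMENTS

For a fixed child, write $\mu_j=2^{a_j}m_j$, where $m_j$ is its parent's spacing and large values have not yet been replaced by $\infty$. Put $a_j=0$ if $m_j=\infty$.

**LEMMA 3.** *Suppose the parent has $e$ marks. If it is short, $\sum_j a_j^2\le Ce$. If it is long, $a_j=a(m_j)$ depends only on $m_j$, and $\sum_m a(m)^2\le Ce$, summed over distinct spacings.*

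*Proof.* A group with $q$ marks gives $a_j^2\le Cq$. This proves the first assertion.

Let the parent be long. If $q\ge2$, at least $q/3$ of the marks are at odd multiples of $m$. An index is an odd multiple of only one power of two. If $q=1$ and $a(m)>0$, the child is the $i$-th from the mark with $m/4<i\le m$. Each mark allows at most two such $m$. ∎

**LEMMA 4.** *The ideal search is well defined and has at most $2c_0$ marks in all. For every $n$:*

*(i) Some spacing of $X_n$ is finite. If depth $n+1$ is long, then $m_{B-1}(X_n)=1$.*

*(ii) Both ends of $X_n$ are settled by requests made by time $y_n+Bg$.*

*(iii) If $n\ge1$ and a node of depth $n$ meets $U$ at age at least $\tau/2$, then $U$ lies in $X_{n-1}$ and in every group containing $X_n$. In particular, that node's clock is within $\sigma$ of $y_n$.*

*Proof.* The assertions hold at the root. Assume them at depths below $n$.

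For (iii), the node's parent has clock within $\sigma$ of $y_{n-1}$ and age at least $3\tau/2$. By (ii), $U\subseteq X_{n-1}$. Each of the node's groups now has settled ends and meets $U$, so it contains $U$.

For $n\ge2$, the marks of $X_{n-2}$ are all known by time $y_{n-1}+Bg$. By then the right end of a group of $X_{n-1}$ is settled, and all designated requests to its left have fallen due. By (iii), nodes of depth $n$ act only after time $y_{n-1}+\tau-\sigma$. Their type is therefore known in time.

The left end of a long child of $X_{n-1}$ belongs to the last grid of $X_{n-1}$, by (i). It is settled by the child's age $\tau$ unless its designated request was lost; for the first child use (ii). Hence a loss causes at most two marks.

We next prove (i). Put $b(m)=\log_2m$, $b(\infty)=B$, and

$$\beta_n=\sum_j b(m_j(X_n)).$$

Call a node *graded* if $m_{j+1}\le\lceil m_j/2\rceil$ for all $j$. The root is graded, with $\beta_0=0$. A long child of a graded node without marks has the same spacings as its parent.

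An *episode* begins at a graded $X_r$ with $e_r>0$ and depth $r+1$ long. It ends at the first $s>r$ for which depth $s+1$ is long. Depths $r+2,\dots,s$ are short. Let $E$ count the marks of $X_r,\dots,X_{s-1}$, or those above the current depth if the episode is unfinished.

Write $b_j=b(m_j(X_r))$, and let $J$ be least with $b_J=0$. It exists by induction. The finite spacings of $X_r$ decrease strictly up to index $J$.

*First step.* Put $d_i=b(m_i(X_{r+1}))-b_i\ge0$. Take the exponents $a_j$ of $X_{r+1}$, and replace $a_J$ by $\max_{j\ge J}a_j$. Then $d_i\le a_J$ for $i>J$, and

$$d_i\le\max_{i\le j\le J}\,(a_j-j+i)_+\qquad(i\le J).$$

By Lemma 3, $\sum_{i\le J}d_i\le\sum_{j\le J}a_j^2\le CE$, and every $d_i\le C\sqrt E$.

*Second step.* Let $\nu_m$ of the indices $j\le J$ have $m_j(X_{r+1})=m<\infty$. Their $d_j$ are distinct, and so add up to at least $\nu_m(\nu_m-1)/2$. Summing over the values $m$ that occur, the exponents $a'(m)$ of $X_{r+2}$ satisfy

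$$\sum\nu_ma'(m)\le\sum a'(m)+\tfrac12\sum(\nu_m-1)^2+\tfrac12\sum a'(m)^2\le CE.$$

Every exponent of $X_{r+2}$, including those with $j>J$, is at most $C\sqrt E$.

*Later steps.* The parents are now short, so all further exponents add up to at most $CE$. Formula (5.2) gives $m_j\le\mu_j$. Throughout the episode, therefore,

$$b(m_j)\le b_j+\delta_j+\gamma_j,\tag{7.1}$$

where the nonnegative numbers $\delta_j,\gamma_j$ satisfy

$$\sum_{j\le J}\delta_j\le CE,\qquad\delta_j\le\delta:=\lceil C\sqrt E\rceil,\qquad\sum_j\gamma_j\le CE.$$

For small $\alpha$ we have $\delta\le B/2$.

*End of the episode.* The nodes $X_{s-B},\dots,X_{s-1}$ have no marks. Applying (5.2) $B$ times gives

$$m_j(X_s)=\min_{i\le j}\left\lceil m_i(X_{s-B})/2^{j-i}\right\rceil.$$

Thus $X_s$ is graded. For $j\ge J+\delta$, take $i=j-\delta$. If that spacing is finite, (7.1) gives $b(m_j(X_s))\le\gamma_{j-\delta}$. If it is infinite, then $\gamma_{j-\delta}\ge B/2$. In both cases $b(m_j(X_s))\le2\gamma_{j-\delta}$. Using (7.1) for the other indices,

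$$\beta_s\le\beta_r+\sum_{j\le J}\delta_j+\delta^2+3\sum_j\gamma_j\le\beta_r+CE.$$

Summing over completed episodes, and using (7.1) in the current one, gives

$$\beta_n\le C(c_0+B\sqrt{c_0})<B^2/4$$

for small $\alpha$. Hence some spacing is finite. If depth $n+1$ is long, $X_n$ is graded. Then $m_{B-1}>1$ would force $b(m_j)\ge B-j$ for all $j$, and so $\beta_n>B^2/2$. This proves (i).

For (ii), a short $X_n$ has a finite share and requests its own ends $c_0+1$ times. An end of a long $X_n$ is either the left end of $X_{n-1}$, or has a designated request due by time $y_n+(B-1)g+1$. If that result is lost, one of its repetitions survives. ∎

**LEMMA 5.** *The first $t$ periods of the ideal search can be carried out with one experiment per period in at most $t+g$ periods.*

*Proof.* Call a request *auxiliary* if it is a repetition, a short node's request for an end, or is made in the first $\sigma$ ages of a zone by a member of the corresponding marked group. Call all others *regular*.

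There are at most $2c_0B$ marked groups. A clean group making a nonvoid request contains $U$, and only $Q$ depths are short. Hence there are $\sigma^{O(1)}$ nonvoid auxiliary requests.

Say that a group of grid $j$ is *working* from the first to the last nonvoid regular request made by its members in zone $j$. A working group meets $U$ and has a settled right end. It therefore contains the right end of $U$, and contains all of $U$ unless it is open. We need three facts.

(A) *Two groups of equal depth work together for at most $2\sigma$ periods.* They share a member, so they belong to different grids of one parent. Their zones are disjoint and their clocks differ by less than $2\sigma$.

(B) *If two groups of different depths work together, their depths are consecutive, both are marked, and both have rate at most $1/2$.* Let the deeper group $G$ have parent $W$, of depth $n$. Some member of $G$, say child $v$, has positive age, so $W$ has age greater than $v+\tau$. All further regular requests of $W$ have index greater than $v+\tau-Bg>v+\sigma$, and are void.

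This excludes $n=0$. For $n\ge1$, Lemma 4(iii) confines $U$ to the groups of $W$, and the same argument disposes of $X_{n-1}$. The other group's remaining nonvoid requests must therefore come from a sibling of $W$. That sibling has age greater than $\tau-\sigma$, so it is long and in its last zone. It shares a group of spacing 1 with $W$, and this group must be marked. Also $U\not\subseteq W$, so $G$ is open. Now use (5.3).

(C) *Clean groups make at most one nonvoid regular request per period.* By (B), two requesting nodes would have equal depth. Let the older have age $u$ in zone $j$ and share $m$. Its group has $m$ members and contains $U$, hence contains the younger node. The latter has age strictly between $u-m$ and $u$. This age is in the same zone and is not divisible by their common share $m$, a contradiction.

At any depth, at most $B$ clean groups ever work. By (A), there are only $\sigma^{O(1)}$ periods in which a marked group works with another of equal depth. Each has $\sigma^{O(1)}$ requests. In every other period, either only clean groups work, or only marked groups work and their total rate is at most 1.

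The set of working marked groups changes $\sigma^{O(1)}$ times. A group of rate $\rho$ makes at most $\rho|I|+\sigma$ regular requests in a time interval $I$. If $n_t$ counts all nonvoid requests at time $t$, it follows that

$$\sum_{t\in I}(n_t-1)\le\sigma^{O(1)}\quad\text{for every interval }I.\tag{7.2}$$

Moreover, the times with $n_t\ge2$ lie in $\sigma^{O(1)}$ intervals of length $\tau$. Such a time needs an auxiliary request or a request from a marked group. If a member of that group meets $U$ at age greater than $2\tau$, it contains $U$ by Lemma 4. The proof of (B) then excludes any other nonvoid regular request.

Now place the requests in order, waiting when necessary for the results on which they depend. Those of ideal time $t$ are placed by real time

$$R_t=\max(R_{t-1},R_{t-\tau-1}+\tau)+n_t,\qquad R_t=t\ \ (t\le0).$$

Unrolling this recurrence writes $R_t-t$ as a sum of expressions (7.2), over intervals separated by gaps of $\tau$ periods. Only $\sigma^{O(1)}$ of these intervals contain a time with $n_t\ge2$, and the others contribute nothing positive. Thus $R_t-t\le\sigma^{O(1)}\le g$. ∎

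**LEMMA 6.** *For $1\le T'\le T$, the requests made by time $T'+Bg$ reduce $|U|$ to at most $\lambda^{T-T'+\sigma+2\tau+1}$. For $T'=T$ they reduce it to at most $\sigma(\sigma+1)$.*

*Proof.* Choose $n$ with $y_n<T'\le y_{n+1}$, and let $X_{n+1}$ be child $v$ of $X_n$. By Lemma 4, these requests settle the ends of $X_n$, and $X_n$ has a finite spacing. They also settle every unmarked point of that grid with index at most $T'-y_n+g$.

If $v\le T'-y_n+1$, then $U$ lies in the group of $X_{n+1}$. Otherwise it lies to the right of the left end of the group of child $T'-y_n+1$. In both cases it meets only children with clocks $y>T'-\sigma$.

A child of positive length has $y\le T+\tau+1$ and length at most $L_{T-y}\le\lambda^{T-y+\tau+1}$. Summation gives the first bound. For $T'=T$ the first case always holds, so $|U|\le\sigma L_\sigma=\sigma(\sigma+1)$. ∎

*Completion of the proof of Theorem 2.* Start with length $L_T/2$ and carry out the ideal search through time $T+Bg$, using Lemma 5.

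If a $(c_0+1)$-st loss falls due at ideal time $t$, abandon this search. Apply Lemma 6 with $T'=t-\tau-2-Bg$, or Lemma 2 if $T'<1$. In either case,

$$|U|\le\lambda^{T-t+4\tau}.$$

At most $t+g+\tau$ real periods have passed. Since $t\le T+Bg+\tau+1$, Lemma 2 supplies a good $T_1\in[T-t+5\tau,\,T-t+6\tau]$, and $L_{T_1}/2\ge|U|$. Start again on $U$ with horizon $T_1$, ignoring outstanding experiments.

Each restart uses up $c_0+1$ losses and increases the sum of elapsed time and horizon by at most $8\tau$. Hence $N$ experiments suffice when

$$T=N-(B+1)g-8\tau\lfloor c/(c_0+1)\rfloor.$$

This $T$ is good for large $N$. Rescaling the final interval gives $A_c\ge L_T/(2\sigma(\sigma+1))$. By Lemma 2 and (5.1),

$$\limsup_{N\to\infty}\ln\frac{L_N}{A_c}\le CB\ln\Delta+8\Delta\left\lfloor\frac c{c_0+1}\right\rfloor.$$

Finally take

$$B=\min\left\{\max\left(B_0,\lceil\sqrt{c/\alpha}\,\rceil\right),\ \left\lfloor\frac{\Delta}{100\ln\Delta}\right\rfloor\right\}.$$

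The first term is $O(\ell\sqrt c)$. The second vanishes unless $B$ has its largest permitted value, and is then $O(c\ln^2\Delta/\Delta)$. This proves Theorem 2. ∎

## 8. SUMMARY

For any block sizes and delay, $c$ lost results divide the minimax length by at most $2^c$, and large blocks can force this factor in the limit. For single experiments and sufficiently long searches, the logarithm of the factor lies between constant multiples of $\sqrt c+c/\ln(\tau+2)$ and $\ell\sqrt c+\ell^2c/\ln(\tau+2)$. In that setting the factor per loss tends to 1 as $c$ and $\tau$ both grow.

The exact value of $A_c$ for $c\ge2$ is not determined here, nor is it decided whether the factors $\ell$ can be removed.
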